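# A Computational Threshold for Co-Sampling Two Lipschitz Conditional Flows

Claude

*Autonomous unpublished manuscript*

| Loop gain $L_\pi L_f$ | Access | Cost of a small constant per-coordinate error |
|---|---|---|
| at most $1/(100P\log\Lambda)$ | two sufficiently accurate conditional fields | $O(1)$ queries |
| $900\Lambda^2/P$ | two conditional fields with error $e^{-cd}$ | at least $e^{cd}$ queries |
| $900\Lambda^2/P$ | a formula for the exact joint density | NP-hard |
| arbitrary | a sufficiently accurate policy field and one draw from the marginal of the future | $O(1)$ queries |

**Table 1:** Overview of worst-case results in dimension $d$, under Assumptions 1–4. The fields are $\Lambda$-Lipschitz in their state, and $P=P(\Lambda)=e^{\Theta(\Lambda)}$ is the largest Poincaré constant that this allows. Constants do not depend on $d$.

## Abstract

Dynamics-aligned policies generate an action and a future observation by coupling two conditional flow models. Their error guarantee assumes that the loop gain, the product of the two cross-conditioning Lipschitz constants, is below one. However, it covers only deterministic conditionals. We show that for stochastic conditionals this assumption is insufficient for every sampler restricted to the two conditional fields. Consider smooth laws with bounded per-coordinate second moments whose conditional fields are $\Lambda$-Lipschitz in the state, with $\Lambda\ge4$. Up to factors polynomial in $\Lambda$, the largest loop gain that guarantees efficient co-sampling is $1/P(\Lambda)$, where $P(\Lambda)=e^{\Theta(\Lambda)}$ is an extremal Poincaré constant. Below this threshold, Gibbs sampling with sufficiently accurate fields reaches any fixed per-coordinate accuracy with a number of queries independent of the dimension $d$. Above it, there are instances with uniform field error $e^{-cd}$ on which every sampler making $e^{cd}$ queries stays, with overwhelming probability, at distance $c\sqrt d$ from almost all expert actions. Here $c>0$ depends only on $\Lambda$. At the same loop gain, sampling is NP-hard even when the exact model is given.

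## 1 Introduction

The Dynamics-Aligned Flow Matching Policy (DAP) of Lee et al. [1] trains one flow for the action given the future and another for the future given the action. At inference, each flow is conditioned on the other's current endpoint estimate. Let $L_\pi$ and $L_f$ be the Lipschitz constants of the two velocity fields in their conditioning inputs. When $L_\pi L_f<1$, this exchange is a contraction. For deterministic conditionals, Lee et al. deduce an action error of $O(1/K)+O(\varepsilon)$ after $K$ steps with model error $\varepsilon$.

Generative policies, however, are meant for experts with many valid actions. The contraction argument of [1] still applies to such experts, but proximity to the expert is left open. One might hope to recover it through a better analysis or a better way of exchanging information between the flows.

We show that neither is possible. We construct joint laws with arbitrarily small loop gain whose conditionals are smooth, exactly compatible and individually easy to sample. No algorithm can find an expert action from subexponentially many evaluations of the two learned fields, although these fields are exponentially accurate at every input. We also identify, up to factors polynomial in the state Lipschitz constant $\Lambda$, the condition that should replace $L_\pi L_f<1$.

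Our contributions, under the regularity assumptions of Appendix A.3, are:

- **A lower bound for all co-samplers.** At loop gain $900\Lambda^2/P(\Lambda)=e^{-\Theta(\Lambda)}$, co-sampling from $e^{-cd}$-accurate conditional fields requires $e^{cd}$ queries.
- **Hardness with exact models.** At the same loop gain, sampling to a small constant per-coordinate error is NP-hard when the density is given.
- **A nearly matching upper bound.** At loop gain at most $1/(100P(\Lambda)\log\Lambda)$, Gibbs sampling needs a dimension-free number of queries. The two exponentially small thresholds differ by a factor $O(\Lambda^2\log\Lambda)$.

## 2 Related Work

The closest work concerns coupled generative models, weak-interaction conditions and lower bounds for sampling.

**Coupled Conditional Generators.** Besides DAP, M2PDE [2] conditions each of several diffusion models on denoised estimates from the others. GenCP [3] proves an error bound for an operator-splitting scheme, assuming that the learned fields approximate the components of the joint velocity at jointly noised inputs. We study fields trained on clean conditioning inputs, as in DAP, and allow any algorithm to combine them.

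**Weak Interactions and Functional Inequalities.** Convergence under weak interactions goes back to Dobrushin [4]. Otto and Reznikoff [5] compare interactions with conditional log-Sobolev constants, and Caprio et al. [6] use a related condition for coordinate ascent. Our upper bound follows this pattern. It is known that Lipschitz flows transfer the Gaussian Poincaré inequality [7, 8] and that separated mixtures have large Poincaré constants [9]. Our lower bound shows that the Poincaré factor is necessary for every algorithm when the interaction is measured through velocity fields.

**Lower Bounds for Sampling.** He and Zhang [10] prove exponential query bounds for smooth non-log-concave densities, using access to the potential. Xun and Price [11] prove polynomial query bounds for a single diffusion model. For spin systems, hardness is known beyond uniqueness and spectral thresholds [12, 13]. These results do not address two conditional fields with a small loop gain. To our knowledge, ours is the first lower bound inside the contraction regime of [1].

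We borrow four tools: the central-limit tensorization of Gozlan et al. [14], the classical failure of pure second derivatives to bound a mixed one [15], comparison with a null oracle as in [11], and Sly's encoding of cuts by phases [12].

## 3 Method

### 3.1 Preliminaries

#### 3.1.1 Problem Formulation

We fix the current observation and omit it. The expert is a density $p(a,o)$ over actions and futures in $\mathbb R^d\times\mathbb R^d$. A *co-sampler* is a randomized adaptive algorithm that may evaluate the learned fields for $p(a\mid o)$ and $p(o\mid a)$ at any state, flow time and conditioning input. It is also given the marginal means $\mathbb Ea$ and $\mathbb Eo$. Computation between queries is unrestricted. We measure error by the Wasserstein distance $W_2$, so $W_2/\sqrt d$ is a per-coordinate error.

#### 3.1.2 Flow Matching Formulation

Let $Z\sim\mu$ and $\xi\sim\mathcal N(0,I)$ be independent. The exact flow matching field [16] is
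$$v_\mu(x,\tau)=\mathbb E[Z-\xi\mid X_\tau=x],\qquad X_\tau=\tau Z+(1-\tau)\xi,\qquad 0\le\tau<1 .$$
We call a smooth law *$\Lambda$-regular* if this field has Lipschitz constant below $\Lambda$ in $x$ (Definition A.1). Thus $\Lambda$ plays the role of $L_{\pi,a}$ in [1]. We write $P=P(\Lambda)$ for the supremum of the Poincaré constants of $\Lambda$-regular laws.

### 3.2 A Hidden Phase with Small Loop Gain

**A feature with a small gradient.** We construct a $\Lambda$-regular law $\mu$ on $\mathbb R^k$ and a bounded function $\psi$ with variance of order one but Lipschitz constant $O(P^{-1/2})$. If two models interact through $\psi$, their cross-conditioning constants are governed by its small gradient. Their statistical dependence is governed by its variance.

**A hidden interaction.** We split $a$ and $o$ into $N$ blocks of size $k$. For a hidden sign vector $u\in\{\pm1\}^N$, set
$$m_u(z)=\frac1N\sum_{i=1}^Nu_i\psi(z_i),\qquad p_u(a,o)\propto e^{N\phi(m_u(a),\,m_u(o))}\,\mu^{\otimes N}(a)\,\mu^{\otimes N}(o).\tag{1}$$
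The function $\phi$ has three properties:

1. Its pure second derivatives are small, so each conditional field is nearly as regular as that of $\mu^{\otimes N}$.
2. Its mixed derivative is of order one, and it forces the joint law to have $|m_u(a)|$ bounded away from zero.
3. It vanishes near the origin, so queries uncorrelated with $u$ reveal almost nothing.

> **Theorem (Co-Sampling Threshold; informal).** Fix $\Lambda\ge4$ and adopt Assumptions 1–4. If $L_\pi L_f\le1/(100P\log\Lambda)$, then $O(\eta^{-2}\log(2/\eta))$ queries give error $\eta\sqrt d+O(\varepsilon)$. If $L_\pi=L_f=30\Lambda/\sqrt P$, then for some $c>0$ and arbitrarily large $d$, error $c\sqrt d$ requires $e^{cd}$ queries in the worst case, even with $\varepsilon=e^{-cd}$.

Appendix A gives the formal statement and all proofs.

## 4 Consequences

**DAP on the Hard Instances.** DAP initializes its estimates using the unconditional fields at $\tau=0$. Exact unconditional fields give precisely the marginal means there. With this initialization, $K$-step DAP is a co-sampler making $2K$ queries.

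For $\Lambda\ge40$, our instances have
$$L_\pi L_f\le900\,\Lambda^{5/2}e^{1-\Lambda/2}<0.052 .$$
This is below all four gains, $0.055$ to $0.419$, measured in [1]. DAP's alignment map is therefore a strong contraction on these instances, yet its output is far from the expert for every $K\le e^{cd}/2$. In particular, no bound $W_2\le C(1/K+\varepsilon)$ with $C=e^{o(d)}$ holds over this class.

**Fixed Conditioning.** Suppose that we draw a future from its true marginal, as an ideal action-agnostic video model would, and hold it fixed. A dimension-free number of policy queries then gives any fixed per-coordinate accuracy on the same instances, for large $d$ (Theorem A.3(v)). The comparison with fixed conditioning in [1] can thus reverse for stochastic experts.

**Log-Concave Conditionals.** If all conditionals are also log-concave, a loop gain of order $1/\log^2\Lambda$ suffices (Remark 1). The exponentially small threshold therefore comes from non-log-concave conditionals.

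## 5 Discussion

A loop gain below one makes the two endpoint estimates agree. A worst-case guarantee of agreement with a stochastic expert requires the much larger quantity $L_\pi L_fP(\Lambda)$ to be small, up to polynomial factors in $\Lambda$. Beyond that range, a sampler needs further structure or further information, such as a marginal model.

**Limitations.** The lower bounds are worst-case and asymptotic in $d$, and we do not estimate the constant $c$, which is very small. They do not show that trained robot policies fail. The query bound uses a nonzero model error, although the NP-hardness result does not. The query bound also excludes unconditional fields at $\tau>0$, which networks trained with conditioning dropout can supply. Finally, we locate $\log P(\Lambda)/\Lambda$ only between $1/2-o(1)$ and $2$.

---

# Appendix

## A Theoretical Analysis

### A.1 Preliminaries and Notation

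Fix $\Lambda\ge4$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|X\|_2=(\mathbb E|X|^2)^{1/2}$. Put $t=t(\tau)=\tau^2/(1-\tau)^2$. The posterior of $Z\sim\mu$ given $X_\tau=x$ is
$$\mu^{x,\tau}(dz)\propto\exp\Big(\frac{\tau\langle x,z\rangle}{(1-\tau)^2}-\frac t2|z|^2\Big)\mu(dz).$$
Let $D_\mu$ and $\Sigma_\mu$ be its mean and covariance. Then
$$v_\mu=\frac{D_\mu-x}{1-\tau},\qquad \nabla_xv_\mu=\frac{\tau}{(1-\tau)^3}\Sigma_\mu-\frac{I}{1-\tau}.\tag{2}$$
When $v_\mu$ is uniformly Lipschitz in $x$, the solution of $\dot x=v_\mu(x,\tau)$ with $x(0)\sim\mathcal N(0,I)$ has the law of $X_\tau$ at each time $\tau$.

The Poincaré constant $C_P(\mu)$ is the least $C$ such that $\operatorname{Var}_\mu f\le C\,\mathbb E_\mu|\nabla f|^2$ for all $f\in C_c^\infty$. For our laws, this inequality extends to Lipschitz $f$ by approximation. We use three known facts.

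- **(F1)** If $0\prec\alpha I\preceq\nabla^2U\preceq\beta I$, the law proportional to $e^{-U}$ has covariance between $I/\beta$ and $I/\alpha$ (Cramér–Rao and Brascamp–Lieb). The upper bound needs only $\nabla^2U\succeq\alpha I$.
- **(F2)** If $\mu$ has a smooth positive density, then $W_2^2(\nu,\mu)\le2C_P(\mu)\chi^2(\nu\|\mu)$ [17, Theorem 1.1].
- **(F3)** For some $\alpha_0>0$, it is NP-hard to find a cut within $\alpha_0n$ edges of the maximum in an $n$-vertex graph of maximum degree three [20].

### A.2 Definitions

**Definition A.1 (Regular Law).** A law $\mu$ is *$\Lambda$-regular* if it has a finite second moment, it has a smooth positive density whose logarithm has bounded Hessian, and $\sup_{x,\tau}\|\nabla_xv_\mu\|<\Lambda$.

Translations and finite products preserve regularity.

**Definition A.2 (Extremal Poincaré Constant).** $P=P(\Lambda)$ is the supremum of $C_P(\mu)$ over all $\Lambda$-regular laws in all dimensions.

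### A.3 Assumptions

Let $p$ be a smooth positive density on $\mathbb R^d\times\mathbb R^d$. Let $v_a(\cdot\mid o)$ and $v_o(\cdot\mid a)$ be the exact fields of its conditionals.

**Assumption 1 (State Regularity).** Every conditional $p(\cdot\mid o)$ and $p(\cdot\mid a)$ is $\Lambda$-regular.

**Assumption 2 (Cross-Conditioning).** For all $(x,\tau)$, the maps $o\mapsto v_a(x,\tau\mid o)$ and $a\mapsto v_o(x,\tau\mid a)$ are $L_\pi$-Lipschitz and $L_f$-Lipschitz, respectively.

**Assumption 3 (Scale).** $\|a\|_2,\|o\|_2\le3\Lambda\sqrt d$.

**Assumption 4 (Model Error).** The learned fields $\hat v_a,\hat v_o$ are within $\varepsilon$ of $v_a,v_o$ at every input.

We write $\mathcal C_d(L_\pi,L_f)$ for the class of densities satisfying Assumptions 1–3.

### A.4 Main Theorem

**Theorem A.3 (Co-Sampling Threshold).** Fix $\Lambda\ge4$ and put $L=30\Lambda/\sqrt P$.

**(i) Size of the threshold.** $e^{\Lambda/2-1}/\sqrt\Lambda\le P\le e^{2\Lambda}$.

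**(ii) Query lower bound.** There are $k\in\mathbb N$ and $c>0$, depending only on $\Lambda$, such that the following holds for every sufficiently large multiple $d$ of $k$. There is a finite family of densities $p_u\in\mathcal C_d(L,L)$, with learned fields and sets $\mathcal A_u\subset\mathbb R^d$, such that:

- the learned fields are smooth, $\Lambda$-Lipschitz in the state and $L$-Lipschitz in the conditioning input, and they satisfy Assumption 4 with $\varepsilon\le e^{-cd}$;
- $p_u(a\in\mathcal A_u)\ge1-e^{-cd}$;
- for uniformly random $u$, the output $\hat a$ of any co-sampler making at most $e^{cd}$ queries satisfies
$$\Pr\big[\operatorname{dist}(\hat a,\mathcal A_u)\ge c\sqrt d\,\big]\ge1-e^{-cd}.$$

**(iii) Hardness with exact models.** There are $k'\in\mathbb N$ and $c'>0$, depending only on $\Lambda$, such that formula (7) assigns to each $n$-vertex graph $G$ of maximum degree three a density $p_G\in\mathcal C_d(L,L)$ with $d=k'n$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm, given $G$, always samples the action marginal of $p_G$ to $W_2$ error $c'\sqrt d$.

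**(iv) Upper bound.** Suppose that $L_\pi L_f\le1/(100P\log\Lambda)$ and $0<\eta<1$. There is a co-sampler making at most $C\eta^{-2}\log(2/\eta)$ queries such that, under Assumptions 1–4,
$$W_2(\operatorname{Law}(\hat a,\hat o),p)\le\eta\sqrt d+C\varepsilon .$$
Here $C$ depends only on $\Lambda,L_\pi,L_f$.

**(v) Fixed conditioning.** Under Assumptions 1, 3 and 4, one draw from the marginal of $o$ and $K$ policy queries give a pair whose law is within $e^\Lambda(\varepsilon+5\Lambda^2\sqrt{d/K})$ of $p$ in $W_2$.

*Proof.* Part (i) is proved in Section A.5. Sections A.6 and A.7 build the hard instances. Parts (ii) and (iii) follow in Sections A.8 and A.9, and parts (iv) and (v) in Section A.10. ∎

### A.5 Regular Laws

*Proof of Theorem A.3(i).* By Grönwall's inequality, a regular law is an $e^\Lambda$-Lipschitz image of the standard Gaussian. Hence $P\le e^{2\Lambda}$.

For the lower bound, take $\mu=\frac12\mathcal N(-R,1)+\frac12\mathcal N(R,1)$ with $R^2=\Lambda-2$. With $q=\tau^2+(1-\tau)^2$,
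$$v_\mu=\frac{2\tau-1}{q}\,x+\frac{1-\tau}{q}\,R\tanh\frac{R\tau x}{q}.$$
Since $|2\tau-1|\le q$ and $\tau(1-\tau)\le q^2$, we have $|\partial_xv_\mu|\le1+R^2<\Lambda$. The density of $\mu$ relative to $\mathcal N(0,1)$ is $e^{-R^2/2}\cosh(Rx)$, so $\mu$ is regular.

For $f(x)=\tanh(Rx)$, using $\int\operatorname{sech}^3=\pi/2$,
$$\mathbb E f'^2\le\sqrt{\pi/8}\,Re^{-R^2/2},\qquad \operatorname{Var}f\ge1-e^{-R^2/2}\ge1-e^{-1}>\sqrt{\pi/8}.$$
Thus $P\ge e^{R^2/2}/R\ge e^{\Lambda/2-1}/\sqrt\Lambda$. ∎

**Lemma A.4 (Posterior Covariance).** If $\mu$ is $\Lambda$-regular, then $\|\Sigma_\mu(x,\tau)\|^{1/2}\le\frac52\Lambda(1-\tau)$ for all $x$ and $\tau$.

*Proof.* By (2), for $\tau>0$,
$$\|\Sigma_\mu\|\le(\Lambda+1)(1-\tau)^2/\tau.\tag{3}$$
Put $\tau_1=1/(2\Lambda+2)$ and $t_1=t(\tau_1)$. Since $2\Lambda+2\le\frac52\Lambda$, inequality (3) proves the claim for $\tau\ge\tau_1$. It also gives $\|\Sigma_\mu\|\le1/(2t_1)$ in that range.

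For $\tau<\tau_1$, let $g$ be the density of $\mu^{x,\tau}*\mathcal N(0,I/t_1)$. Then $-\nabla^2\log g=t_1I-t_1^2\Sigma'$, where $\Sigma'$ is the covariance of a posterior of $\mu$ with parameter $t+t_1\ge t_1$. Hence $-\nabla^2\log g\succeq t_1I/2$. By (F1), $\Sigma_\mu+I/t_1\preceq2I/t_1$. Therefore $\|\Sigma_\mu\|\le1/t_1\le(2\Lambda+2)^2(1-\tau)^2$. ∎

**Lemma A.5 (A Feature with a Small Gradient).** There are a centered $\Lambda$-regular law $\mu$ on some $\mathbb R^k$ and a smooth $\psi:\mathbb R^k\to[-1,1]$ with bounded Hessian such that $\psi(Z)$ is symmetrically distributed and
$$\operatorname{Var}_\mu\psi\ge\tfrac13,\qquad |\nabla\psi|\le\ell:=\frac{5}{4\sqrt P}.$$

*Proof.* By the definition of $P$, choose a centered regular law $\mu_*$ and $f\in C_c^\infty$ with $\operatorname{Var}_{\mu_*}f=1$ and $\mathbb E_{\mu_*}|\nabla f|^2<1.1/P$. Under $\mu=\mu_*^{\otimes2n}$, define
$$S=\frac1{\sqrt{2n}}\sum_{i=1}^{2n}(-1)^if(z_i),\qquad b=|\nabla S|^2=\frac1{2n}\sum_{i=1}^{2n}|\nabla f(z_i)|^2 .$$
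Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1.1]$ and to $0$ on $[1.44,\infty)$. Set $\psi=\chi(Pb)\sin S$. Its Hessian is bounded, and exchanging odd and even blocks reverses its sign.

We have $\sup|\nabla b|=O(n^{-1/2})$, and $|\nabla S|\le1.2/\sqrt P$ wherever $\chi(Pb)\ne0$. Hence $|\nabla\psi|\le1.2/\sqrt P+O(n^{-1/2})$.

As $n\to\infty$, $\chi(Pb)\to1$ in probability and $S$ converges in law to $\mathcal N(0,1)$. Therefore $\operatorname{Var}\psi\to(1-e^{-2})/2>1/3$. Take $n$ large. ∎

We fix $\mu$, $\psi$ and $k$ through Section A.9. The function $m_u$ in (1) is $\ell/\sqrt N$-Lipschitz.

### A.6 Fields of Weakly Interacting Blocks

Call a smooth $h:\mathbb R\to\mathbb R$ *$\delta$-flat* if $|h'|,|h''|\le\delta$.

**Lemma A.6 (Variance Comparison).** Let $N\ge2$, and let $h$ be $\delta$-flat with $\delta\le1/100$. Let $\nu_0=\bigotimes_{i=1}^N\nu_i$, let $s_i=s_i(z_i)\in[-1,1]$, and put $\nu\propto\exp(Nh(\frac1N\sum_i s_i))\,\nu_0$. Then every $F=\sum_if_i(z_i)$ with $f_i\in L^2(\nu_i)$ satisfies
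$$|\operatorname{Var}_\nu F-\operatorname{Var}_{\nu_0}F|\le13\delta\operatorname{Var}_{\nu_0}F .$$

*Proof.* Start from $g(y)=Nh(y/N)$, which has $|g'|\le\delta$ and $|g''|\le\delta/N$. Integrating out block $i$ replaces $g$ by $\tilde g(y)=\log\int e^{g(y+s_i)}d\nu_i$. With moments taken under the tilted law of that block,
$$\tilde g'=\mathbb Eg',\qquad \tilde g''=\mathbb Eg''+\operatorname{Var}g' .$$
Thus $|\tilde g'|\le\delta$ and $\|\tilde g''\|_\infty\le\|g''\|_\infty+\|g''\|_\infty^2$. By induction, after $j\le N$ integrations the second derivative is bounded by $\delta/N+4j\delta^2/N^2\le2\delta/N$.

Write $\sigma_i^2=\operatorname{Var}_{\nu_i}f_i$. Integrating out all blocks except $i$ shows that
$$\text{the law of }z_i\text{ under }\nu\text{ has density in }[e^{-2\delta},e^{2\delta}]\text{ relative to }\nu_i.\tag{4}$$
Consequently $|\operatorname{Var}_\nu f_i-\sigma_i^2|\le3\delta\sigma_i^2$.

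For $i\ne j$, the law of $(z_i,z_j)$ is proportional to $e^{g(s_i+s_j)}\nu_i\otimes\nu_j$ for one of the integrated functions $g$. On $[-2,2]$, this $g$ is within $4\delta/N$ of $g(0)+\lambda y$, where $\lambda=g'(0)$ and $|\lambda|\le\delta$. Let $\nu_i^\lambda\propto e^{\lambda s_i}\nu_i$. Relative to $\nu_i^\lambda\otimes\nu_j^\lambda$, the pair has a density in $[e^{-8\delta/N},e^{8\delta/N}]$, hence within $\gamma=9\delta/N$ of one.

Center $f_i$ and $f_j$ under this product law. Their standard deviations there are at most $e^\delta\sigma_i$ and $e^\delta\sigma_j$. It follows that $|\mathbb E_\nu f_if_j|\le\gamma e^{2\delta}\sigma_i\sigma_j$ and $|\mathbb E_\nu f_i|\le\gamma e^\delta\sigma_i$. Therefore
$$|\operatorname{Cov}_\nu(f_i,f_j)|\le(\gamma+\gamma^2)e^{2\delta}\sigma_i\sigma_j\le\frac{10\delta}N\sigma_i\sigma_j .$$
Sum these bounds and use $(\sum\sigma_i)^2\le N\sum\sigma_i^2$. ∎

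Let $\mu_h\propto e^{Nh(m_u)}\mu^{\otimes N}$, and let $v_h$ be its field. The field $v_0$ of $\mu^{\otimes N}$ does not depend on $u$. Its state Lipschitz constant $\Lambda_0<\Lambda$ does not depend on $N$.

**Proposition A.7 (Uniform Field Bounds).** There is $\delta\in(0,1/100]$, independent of $N\ge2$ and $u$, such that for all $\delta$-flat $h,\tilde h$ and all $(x,\tau)$:

**(a)** $\|\nabla_xv_h-\nabla_xv_0\|\le(\Lambda-\Lambda_0)/2$. Moreover, $\mu_h$ is $\Lambda$-regular and has second moment at most $9\Lambda^2kN$.

**(b)** $|v_h-v_{\tilde h}|\le3\Lambda\sqrt N\,\|h'-\tilde h'\|_\infty$.

*Proof.* **Part (a).** The Hessian of $Nh(m_u)$ is
$$h'\operatorname{diag}\big(u_i\nabla^2\psi(z_i)\big)+Nh''\,\nabla m_u\nabla m_u^\top .$$
Hence $\|\nabla^2\log\mu_h\|\le H$ for a constant $H$ independent of $N$, $u$ and $\delta\le1$. When $t>H$, (F1) places the posterior covariances of both $\mu_h$ and $\mu^{\otimes N}$ between $I/(t+H)$ and $I/(t-H)$. By (2),
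$$\|\nabla_xv_h-\nabla_xv_0\|\le\frac{\tau}{(1-\tau)^3}\cdot\frac{2H}{t^2-H^2}.$$
The right side tends to zero as $\tau\to1$. Fix $\tau_*<1$ beyond which it is at most $(\Lambda-\Lambda_0)/2$.

For $\tau\le\tau_*$, note that the posterior of $\mu^{\otimes N}$ is a product law. The posterior of $\mu_h$ is its reweighting by $e^{Nh(m_u)}$. Lemma A.6 for linear $F$, together with Lemma A.4 and (2), gives
$$\|\nabla_xv_h-\nabla_xv_0\|\le\frac{13\delta\,(5\Lambda/2)^2}{1-\tau_*}.$$
Choose $\delta$ so that this is at most $(\Lambda-\Lambda_0)/2$.

Finally, (4) and Lemma A.4 at $\tau=0$ bound the second moment by $e^{2\delta}(5\Lambda/2)^2kN\le9\Lambda^2kN$.

**Part (b).** The function $h_\lambda=(1-\lambda)h+\lambda\tilde h$ is $\delta$-flat for $\lambda\in[0,1]$. For a unit vector $w$, with moments taken under the posterior of $\mu_{h_\lambda}$,
$$\frac{d}{d\lambda}\mathbb E\langle w,Z\rangle=N\operatorname{Cov}\big(\langle w,Z\rangle,(\tilde h-h)(m_u(Z))\big).$$
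Lemmas A.4 and A.6 give $\operatorname{Var}\langle w,Z\rangle\le1.13(5\Lambda/2)^2(1-\tau)^2$ and $\operatorname{Var}m_u\le1.13/N$. By Cauchy–Schwarz, the derivative is at most $3\Lambda(1-\tau)\sqrt N\,\|h'-\tilde h'\|_\infty$ in absolute value. Integrate over $\lambda$ and apply (2). ∎

### A.7 The Hidden Phase

Fix $\delta$ from Proposition A.7. Call a pair $(s,s')$ *$r$-polarized* if both entries are at least $2r$ or both are at most $-2r$.

**Lemma A.8 (Interaction).** There are $r>0$ and a smooth $\phi:\mathbb R^2\to\mathbb R$, independent of $N$, with $\phi(s,s')=\phi(s',s)=\phi(-s,-s')$ and the following properties.

**(a)** Each $\phi(\cdot,s')$ is $\delta/2$-flat, and $|\partial_s\partial_{s'}\phi|\le7$.

**(b)** $\phi=0$ on $[-r,r]^2$.

**(c)** For all large $N$ and every $u$, the pair $(m_u(a),m_u(o))$ is $r$-polarized with $p_u$-probability at least $1-e^{-rN}$. The two signs are equally likely.

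*Proof.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a large constant $T$, put
$$R=\sqrt{s^2+s'^2},\qquad \Omega=\omega\big(3+T^{-1}\log R\big),\qquad \phi=6ss'\,\Omega,$$
with $\phi(0,0)=0$. Also put $\rho=e^{-3T}$ and $r=\rho^2/24$. The support of $\phi$ lies in $\{e^{-5T}\le R\le e^{-T}\}$, which proves (b).

We have $|\nabla\Omega|=O(1/(TR))$ and $\|\nabla^2\Omega\|=O(1/(TR^2))$. Hence
$$\partial_s\phi=O(e^{-T}),\qquad \partial_s^2\phi=O(1/T),\qquad \partial_s\partial_{s'}\phi=6\Omega+O(1/T).$$
This proves (a) for large $T$.

Under $\mu^{\otimes N}$, the variables $u_i\psi(z_i)$ are independent copies of $\psi(Z)$. Their Cramér rate function is $s^2/(2\operatorname{Var}\psi)+O(|s|^3)$ near zero. For large $T$, its infimum over $(\rho,2\rho)$ is therefore at most $2\rho^2$. On $(\rho,2\rho)^2$ we have $\Omega=1$ and $\phi\ge6\rho^2$. By Cramér's theorem, the normalizing constant in (1) is at least
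$$e^{6N\rho^2}e^{-4N\rho^2-o(N)}\ge e^{N\rho^2}$$
for large $N$. Thus $p_u(\phi\le\rho^2/2)\le e^{-N\rho^2/2}\le e^{-rN}$.

If $\phi(s,s')>\rho^2/2$, then $ss'>2r$. When $|s|,|s'|\le1$, this forces the pair to be $r$-polarized. The two signs are equally likely by the symmetries of $\psi(Z)$ and $\phi$. ∎

### A.8 Query Lower Bound

Let $d=kN$. Given either variable equal to $y$, the other has law $\mu_h$ under $p_u$, with $h=\phi(\cdot,m_u(y))$. We denote the common conditional field by $v^u(x,\tau\mid y)$.

Proposition A.7(a) gives Assumptions 1 and 3. Proposition A.7(b) gives
$$|v^u(x,\tau\mid y)-v^u(x,\tau\mid\tilde y)|\le3\Lambda\sqrt N\cdot7\cdot\frac{\ell}{\sqrt N}|y-\tilde y|\le L|y-\tilde y| .$$
Hence $p_u\in\mathcal C_d(L,L)$.

The marginal means reveal nothing about $u$. Indeed, relative to $\mu$, the block $a_i$ has density $g(u_i\psi(a_i))$ for a function $g$ that does not depend on $u$. The symmetries of $\psi(Z)$ and $\phi$ make $g$ even, so the law of $a_i$ does not depend on $u$. The same holds for $o_i$.

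**Lemma A.9 (One Query Reveals Almost Nothing).** Put $\varepsilon=10\Lambda e^{-Nr^2/32}$. For large $N$, every fixed $(x,\tau,y)$ satisfies
$$\Pr_u\big[\,|v^u(x,\tau\mid y)-v_0(x,\tau)|>\varepsilon/2\,\big]\le4e^{-Nr^2/16}.$$

*Proof.* For fixed $z$, we have $\mathbb E_ue^{\lambda\sqrt Nm_u(z)}\le e^{\lambda^2/2}$ for every $\lambda$. Chernoff's bound and averaging over $\lambda\sim\mathcal N(0,1/2)$ give, respectively,
$$\Pr_u[|m_u(z)|>r]\le2e^{-Nr^2/2},\qquad \mathbb E_ue^{Nm_u(z)^2/4}\le\sqrt2.\tag{5}$$

Let $\nu_0$ be the posterior of $\mu^{\otimes N}$ at $(x,\tau)$. It does not depend on $u$. Put $W(z)=e^{Nh(m_u(z))}$, where $h=\phi(\cdot,m_u(y))$. If $|m_u(y)|\le r$, then $h$ vanishes on $[-r,r]$ and $|h(s)|\le\delta s^2/2$. On this event,
$$(W(z)-1)^2\le e^{\delta Nm_u(z)^2}\mathbf 1\{|m_u(z)|>r\}\le e^{-Nr^2/8}e^{Nm_u(z)^2/4}.$$
Apply (5), Fubini's theorem and Markov's inequality. Outside an event of probability at most $4e^{-Nr^2/16}$,
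$$\|W-1\|_{L^2(\nu_0)}\le e^{-Nr^2/32}\le\tfrac12 .$$
Reweighting $\nu_0$ by $W$ moves its mean by $\operatorname{Cov}_{\nu_0}(Z,W)/\mathbb E_{\nu_0}W$. By Lemma A.4, this vector has norm at most $5\Lambda(1-\tau)e^{-Nr^2/32}$. Now apply (2). ∎

*Proof of Theorem A.3(ii).* Let $\Pi$ be the projection onto the centered ball of radius $\varepsilon$. The map $w\mapsto w-\Pi w$ is $1$-Lipschitz. Convolve it with a smooth even probability density supported in the ball of radius $\varepsilon/2$. The resulting map $\mathcal S$ is smooth and $1$-Lipschitz. It vanishes for $|w|\le\varepsilon/2$ and satisfies $|\mathcal S(w)-w|\le\varepsilon$.

Define both learned fields by
$$\hat v^u=v_0+\mathcal S(v^u-v_0).\tag{6}$$
They are $\varepsilon$-accurate everywhere and $L$-Lipschitz in the conditioning input. By Proposition A.7(a), their state Lipschitz constant is at most $\Lambda_0+(\Lambda-\Lambda_0)/2<\Lambda$.

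Set $\mathcal A_u=\{a:|m_u(a)|\ge2r\}$. By Lemma A.8(c), it has probability at least $1-e^{-rN}$.

Fix the random seed of a co-sampler making at most $Q$ queries. Run it with the common marginal means, answering every query by $v_0$. The queries and the output $\hat a_0$ of this run do not depend on $u$. By Lemma A.9 and (6), the real run is identical except with probability $4Qe^{-Nr^2/16}$. By (5), $|m_u(\hat a_0)|\le r$ except with probability $2e^{-Nr^2/2}$.

Outside these two events, the Lipschitz bound on $m_u$ gives $\operatorname{dist}(\hat a,\mathcal A_u)\ge r\sqrt N/\ell$. Average over the seed. Since $d=kN$, all the claims follow for a sufficiently small $c>0$. ∎

### A.9 Hardness with Exact Models

*Proof of Theorem A.3(iii).* **Construction.** Take $u=(1,\dots,1)$, and write $m=m_u$ and $p_*=p_u$. Let $\theta:\mathbb R\to[-1,1]$ be smooth, with $\theta(s)=\operatorname{sign}(s)$ for $|s|\ge2r$. Orient the edges of $G$ arbitrarily and give each vertex $j$ variables $a_j,o_j\in\mathbb R^{kN}$. Define
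$$p_G(a,o)\propto e^{J\mathcal E(a,o)}\prod_{j=1}^np_*(a_j,o_j),\qquad \mathcal E=-\sum_{j\to l}\theta(m(a_j))\,\theta(m(o_l)).\tag{7}$$
Put $\beta=\alpha_0/10$ and choose $J$ with $3e^{-J\beta}\le1/100$. Then take $N$ to be a sufficiently large constant, independent of $G$, and set $k'=kN$.

**Membership in the class.** Given $o$, the variables $a_j$ are independent with laws $\mu_{h_j}$, where
$$h_j(s)=\phi(s,m(o_j))-\frac JN\,\theta(s)\sum_{l:\,j\to l}\theta(m(o_l)).$$
For large $N$ these functions are $\delta$-flat, so Assumptions 1 and 3 hold for the action.

Replace $o$ by $\tilde o$ and put $\Delta_j=|m(o_j)-m(\tilde o_j)|$. Then
$$\|h_j'-\tilde h_j'\|_\infty\le7\Delta_j+\frac{J\|\theta'\|_\infty^2}N\sum_{l:\,j\to l}\Delta_l .$$
Since degrees are at most three, for large $N$ the vector of these bounds has norm at most $8|\Delta|\le8\ell|o-\tilde o|/\sqrt N$. Proposition A.7(b) gives the cross-conditioning constant $24\Lambda\ell=L$. Reversing the edges handles the other conditional. Thus $p_G\in\mathcal C_d(L,L)$.

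These exact fields are local. Each vertex block of their output is one of finitely many fixed functions of $\tau$ and at most five input blocks.

**Samples encode large cuts.** Let $M=2\operatorname{maxcut}(G)-|E(G)|\ge0$. Call vertex $j$ *good* if $(m(a_j),m(o_j))$ is $r$-polarized. Under $p_*$, each sign of polarization has probability at least $1/3$. By assigning the signs of a maximum cut, we see that the normalizing constant in (7) is at least $3^{-n}e^{JM}$. Since $\mathcal E\le3n/2$,
$$p_G(\mathcal E\le M-\beta n)\le(3e^{-J\beta})^n,$$
$$p_G(\text{at least }\beta n\text{ vertices are not good})\le(6e^{3J/2-rN\beta})^n .$$
For large $N$, both bounds are at most $1/100$.

**Rounding.** Suppose an algorithm achieves error $c'\sqrt d$. Couple its output $\hat a$ with $(a,o)\sim p_G$ so that $|\hat a-a|\le2c'\sqrt d$ with probability at least $3/4$.

Compute each $m(\hat a_j)$ to within $r$, and let $\sigma_j\in\{\pm1\}$ be the sign of the result. A fixed finite table suffices for this step, because $\psi$ is Lipschitz and is unchanged when its coordinates are clipped to a large fixed interval.

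If a good vertex receives the wrong sign, then $|\hat a_j-a_j|\ge r\sqrt N/\ell$. For small enough $c'$, the number of such vertices is at most $4c'^2k\ell^2n/r^2\le\beta n$.

Thus, with probability above $2/3$, we have $\mathcal E>M-\beta n$, and all but $2\beta n$ vertices satisfy $\sigma_j=\theta(m(a_j))=\theta(m(o_j))$. The exceptional vertices meet at most $6\beta n$ edges. Hence
$$2\operatorname{cut}(\sigma)-|E(G)|\ge\mathcal E-12\beta n\ge M-13\beta n .$$
The cut $\sigma$ is therefore within $\alpha_0n$ edges of the maximum, and (F3) completes the proof. ∎

### A.10 End-to-End Upper Bounds

Grönwall's inequality alone would lose a factor of order $e^\Lambda/\Lambda$ for each conditional. The next lemma replaces this factor by one that nearly matches the lower bound.

**Lemma A.10 (Sensitivity of a Conditional).** Put $\Gamma=6\sqrt{P\log\Lambda}$. Under Assumptions 1 and 2,
$$W_2\big(p(\cdot\mid o),p(\cdot\mid\tilde o)\big)\le\Gamma L_\pi|o-\tilde o| .$$
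The same holds for the other conditional with $L_f$.

*Proof.* Let $\nu,\tilde\nu$ be regular laws with $\sup|v_\nu-v_{\tilde\nu}|\le\Delta$. Put $\tau_0=1-1/\Lambda$, and let $\nu_{\tau_0},\tilde\nu_{\tau_0}$ be the corresponding laws of $X_{\tau_0}$.

For $Z\sim\nu$ and an independent Brownian motion $B$, consider $Y_t=tZ+B_t$. The vector $\tau Y_t/t$ has the law of $X_\tau$. By the innovation representation [18, Chapter 7],
$$dY_t=\mathbb E[Z\mid Y_t]\,dt+dB'_t$$
for a Brownian motion $B'$. By Lemma A.4, the drift is uniformly Lipschitz in $Y_t$. By (2), the drifts for $\nu$ and $\tilde\nu$ differ by at most $(1-\tau)\Delta$.

Girsanov's theorem expresses the likelihood ratio as an exponential martingale. Its second moment is at most the exponential of the integrated squared bound on the drift difference. Using data processing and $dt=2\tau(1-\tau)^{-3}d\tau$, we obtain
$$1+\chi^2(\tilde\nu_{\tau_0}\|\nu_{\tau_0})\le\exp\Big(\Delta^2\int_0^{\tau_0}\frac{2\tau}{1-\tau}\,d\tau\Big)\le\Lambda^{2\Delta^2}.$$
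Poincaré constants are subadditive under convolution, and $P\ge1$. Hence $C_P(\nu_{\tau_0})\le\tau_0^2P+(1-\tau_0)^2\le P$. By (F2),
$$W_2^2(\nu_{\tau_0},\tilde\nu_{\tau_0})\le2P(\Lambda^{2\Delta^2}-1).$$

Divide the segment from $o$ to $\tilde o$ into $n$ equal parts, apply this bound to each, and let $n\to\infty$. At time $\tau_0$, the two conditional flows are within $2\sqrt{P\log\Lambda}\,L_\pi|o-\tilde o|$ in $W_2$.

Couple them optimally and run both ODEs for the remaining time $1/\Lambda$. Grönwall's inequality bounds the final distance by
$$\Big(2e\sqrt{P\log\Lambda}+\frac{e-1}\Lambda\Big)L_\pi|o-\tilde o|\le\Gamma L_\pi|o-\tilde o| .\qquad∎$$

We integrate each flow by the randomized Euler method [19], which needs no bound on time derivatives. Starting from $\hat x_0\sim\mathcal N(0,I)$, set
$$\hat x_{j+1}=\hat x_j+\hat v(\hat x_j,\tau_j)/K,$$
where the $\tau_j$ are independent and uniform on $[j/K,(j+1)/K)$.

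**Lemma A.11 (One Flow).** Let $\nu$ be a regular law on $\mathbb R^d$, and suppose that $\sup|\hat v-v_\nu|\le\varepsilon$. Put $\gamma=e^\Lambda(\Lambda+1)/\sqrt K$. Then $\hat x_K$ can be coupled with $Z\sim\nu$ so that
$$\|\hat x_K-Z\|_2\le e^\Lambda\varepsilon+\gamma(\|Z\|_2+\sqrt d).$$

*Proof.* Let $x(\tau)$ be the exact trajectory from $\hat x_0$, and put $V=\|Z\|_2+\sqrt d$. Jensen's inequality gives $\|\dot x(\tau)\|_2\le V$.

Given $\hat x_0$, the quadrature errors $x(\frac{j+1}K)-x(\frac jK)-\dot x(\tau_j)/K$ are independent and centered. Each has $L^2$ norm at most $V/K$, so their partial sums have norm at most $V/\sqrt K$. Also, $\|x(\tau_j)-x(j/K)\|_2\le V/K$.

Therefore $e_n=\|\hat x_n-x(n/K)\|_2$ satisfies
$$e_n\le\varepsilon+\frac{V}{\sqrt K}+\frac{\Lambda V}K+\frac\Lambda K\sum_{j<n}e_j .$$
The discrete Grönwall inequality proves the claim, with $Z=x(1)$. ∎

*Proof of Theorem A.3(v).* Apply Lemma A.11 conditionally on $o$ and take $L^2$ norms. Then use Assumption 3 and $(\Lambda+1)(3\Lambda+1)\le5\Lambda^2$. ∎

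*Proof of Theorem A.3(iv).* Start from $\hat o_0=0$. In round $n$, generate $\hat a_n$ conditioned on $\hat o_n$, and then $\hat o_{n+1}$ conditioned on $\hat a_n$. Each generation uses fresh noise and $K$ steps, with $K$ large enough that $\gamma\le0.1$. Let $w_n$ be the $W_2$ distance from the law of $\hat o_n$ to the true marginal. Then $w_0\le3\Lambda\sqrt d$.

Couple $\hat o_n$ optimally with $o$. By Lemma A.10, extend this coupling so that $(a,o)\sim p$ and an exact draw $\tilde a\sim p(\cdot\mid\hat o_n)$ satisfies $\|\tilde a-a\|_2\le\Gamma L_\pi w_n$. Lemma A.11 then gives
$$\|\hat a_n-a\|_2\le1.1\,\Gamma L_\pi w_n+b,\qquad b=e^\Lambda\varepsilon+\gamma(3\Lambda+1)\sqrt d .$$
Apply the same argument to the dynamics step. Since $\Gamma^2L_\pi L_f\le0.36$,
$$w_{n+1}\le\tfrac12w_n+(1+1.1\,\Gamma L_f)\,b .$$
The law of $(\hat a_n,\hat o_n)$ is thus within
$$(1+1.1\,\Gamma L_\pi)w_n+b\le C'\big((2^{-n}+K^{-1/2})\sqrt d+\varepsilon\big)$$
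of $p$, where $C'$ depends only on $\Lambda,L_\pi,L_f$. Take $n=O(\log(2/\eta))$ and $K=O(\eta^{-2})$. ∎

**Remark 1 (Log-Concave Conditionals).** Suppose that every conditional is also log-concave. Then (F1) gives $\Sigma\preceq I/t$, so (2) gives $\nabla_xv\preceq\min(\Lambda,1/\tau)I$.

Consider two trajectories from the same noise whose fields differ by at most $\Delta$. At time $1/\Lambda$ their distance $y$ is at most $(e-1)\Delta/\Lambda$. Afterwards, $(y/\tau)'\le\Delta/\tau$. Hence $y(1)\le(e-1+\log\Lambda)\Delta$.

Lemma A.10 therefore holds with $\Gamma=2+\log\Lambda$. The conclusion of Theorem A.3(iv) then follows whenever $L_\pi L_f\le1/\big(3(2+\log\Lambda)^2\big)$.
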